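\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\def\R{{\mathbb R}}
\def\CC{{\mathbb C}}
\def\Z{{\mathbb Z}}
\def\cL{{\mathcal L}}
\def\cP{{\mathcal P}}
\def\a{\alpha}
\def\e{\varepsilon}
\def\tr{\operatorname{tr}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]

\title{The Tree-SNE Tree can be anything}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Tree-SNE stacks t-SNE embeddings with heavier and heavier tails, and the resulting picture is read as a hierarchy of clusters. Kendrick's existence theorem says that, generically, the layers vary continuously. We show that continuity cannot be improved to any general statement about the shape of the tree. Under the default perplexity schedule, every continuous motion of finitely many points in the plane is, up to rescaling the layers and an arbitrarily small error, the entire tree of an open set of datasets. Branches can merge, regroup and form any braid. At any fixed perplexity the same is true inside a single branch, and the strands of an $n$-point tree can wind around each other $2^{\Omega(n)}$ times, against an upper bound of $2^{O(n^4)}$. In all of our examples, each layer is the unique global minimiser of the loss, is nondegenerate, and depends smoothly on the parameter.
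\end{abstract}

\maketitle

\section{Introduction and Results}

\subsection{Tree-SNE}
The t-SNE method \cite{MH08} draws a dataset in $\R^d$ by minimising a loss in which similar points attract and all points repel. Its kernel belongs to a family indexed by $\a>0$, and Kobak et al.\ \cite{KLS20} observed that lowering $\a$ tends to expose finer clusters. Robinson and Pierce-Hoffman \cite{RP20} turned this observation into \emph{tree-SNE}. One starts at $\a=1$, lowers $\a$ and the perplexity together, and uses each embedding to initialise the next. Their default perplexity for $n$ points is $\cP(\a)=n^{\a/2}$. When the layers are stacked, every data point traces out a strand.

\subsection{The problem of shape}
Kendrick \cite{Ken25} asked why the strands are continuous. His theorem states that a generic critical point of the loss can be continued to nearby values of $\a$, and he leaves open why and when branches form. The usual reading of the picture relies on much more than continuity: in \cite{RP20}, each layer is meant to refine the clustering of the layer before it. One would therefore like to strengthen the existence theorem. Once two branches have separated, do they stay apart? Can a moderate number of layers always capture the tree?

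Several limitations of a \emph{single} t-SNE embedding are known. It can exaggerate clusters \cite{BSV25}, collapse to a point \cite{LM26}, or depend discontinuously on a data point \cite{LMZ24}, and the energy can have many critical points \cite{HM26}. These results concern a fixed kernel. We know of no earlier result on which paths the optimal embedding can follow as $\a$ varies.

\subsection{Main Results}
Fix any $0<\a_0<1$ and let $I=[\a_0,1]$. We say that the tree of a dataset is \emph{regular} if, for every $\a\in I$, the loss has exactly one global minimiser up to isometries, this minimiser affinely spans $\R^d$, and the Hessian there has the largest possible rank $nd-d(d+1)/2$. This is the most favourable case of the existence theorem. By the implicit function theorem, the optimal embedding is then a smooth function of $\a$ on all of $I$. Nothing that happens in a regular tree can be blamed on a bifurcation or on a poor local minimum.

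\begin{theorem}[Every motion is a tree]\label{thm:all}
Let $d\ge2$, let $\gamma_1,\dots,\gamma_k:I\to\R^d$ be continuous, and let $\e>0$. Use the perplexity $\cP(\a)=n^{h(\a)}$, where $h:I\to(0,1)$ is smooth and strictly increasing, for instance $h(\a)=\a/2$. For infinitely many $n$, there are a partition of $\{1,\dots,n\}$ into equal classes $C_1,\dots,C_k$ and a nonempty open set of $n$-point datasets in $\R^{n-1}$ with the following property. The tree is regular, and for a continuous path $y(\a)$ of optimal embeddings and a continuous scale $\lambda(\a)>0$,
\begin{equation}\label{eq:follow}
|\lambda(\a)\,y_i(\a)-\gamma_b(\a)|<\e\qquad\text{for all }\a\in I,\ 1\le b\le k,\ i\in C_b.
\end{equation}
The same holds for $d=1$ if $\gamma_1\le\dots\le\gamma_k$.
\end{theorem}

The paths may meet and separate at will, and every data point follows one of them. The proof uses the changing perplexity, so one might hope that the kernel alone behaves better. At fixed perplexity, however, the sub-branches of a single branch are just as free.

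\begin{theorem}[Every motion is a branch]\label{thm:branch}
Let $d=2$ and fix a constant perplexity $\rho>1$. Let $\gamma_1,\dots,\gamma_k:I\to\R^2$ be continuous and let $\e>0$. There are disjoint nonempty classes $C_1,\dots,C_k$ and a nonempty open set of datasets with regular trees such that \eqref{eq:follow} holds for suitable $y$ and $\lambda$, while all remaining points satisfy $|\lambda(\a)y_i(\a)|>1/\e$ on $I$.
\end{theorem}

Our last result shows that complicated trees do not require many points. Identify $\R^2$ with $\CC$. If the strands $y_j$ and $y_l$ never meet $y_i$, their \emph{winding} is the absolute value of the net change of $\arg\frac{y_l-y_i}{y_j-y_i}$ over $I$. It does not depend on how the layers are continuously aligned or rescaled.

\begin{theorem}[Exponential winding]\label{thm:wind}
Let $d=2$ and fix a constant perplexity $\rho>1$. For every $m\ge0$ there is a nonempty open set of datasets with $n=3\lceil\rho\rceil(4m+5)$ points whose trees are regular and contain three strands of winding at least $2^m$. Conversely, in any regular planar tree on $n$ points at constant perplexity, every winding is at most $2^{O(n^4)}$.
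\end{theorem}

In particular, exponentially many layers can be needed to draw a smooth tree correctly. Theorems \ref{thm:all} and \ref{thm:branch} are in the spirit of Kempe's universality theorem for linkages, see \cite{KM02}. Theorem \ref{thm:wind} is an analogue of the exponential lower bounds for the solution paths of support vector machines \cite{GJM12} and the Lasso \cite{MY12}, and it uses the familiar device of iterating a doubling map, as in \cite{Tel16}. The difficulty here is that all pairs of points interact, the affinities must come from one dataset through the perplexity calibration, and we must identify the global minimiser of a nonconvex loss for every $\a$.

\subsection*{Organisation.}
Section \ref{sec:prelims} rewrites the loss as a sum over pairs. Section \ref{sec:build} constructs simple regular datasets and shows how to join them. We prove Theorem \ref{thm:all} in Section \ref{sec:all} and Theorems \ref{thm:branch} and \ref{thm:wind} in Section \ref{sec:fixed}. Section \ref{sec:examples} gives examples.

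\section{Preliminaries}\label{sec:prelims}

\subsection{The loss}
A dataset $x_1,\dots,x_n$ enters through $D_{ij}=|x_i-x_j|^2$. For $j\neq i$, set
\[
p_{j|i}=\frac{e^{-\beta_iD_{ij}}}{N_i},\qquad N_i=\sum_{l\ne i}e^{-\beta_iD_{il}},\qquad p_{ij}=\frac{p_{j|i}+p_{i|j}}{2n},
\]
where $\beta_i>0$ is chosen so that $p_{\cdot|i}$ has entropy $\log\cP(\a)$. For a nonconstant row, the entropy has derivative $-\beta_i\operatorname{Var}(D_{i\cdot})<0$ in $\beta_i$. Thus $\beta_i$, when it exists, is unique and depends smoothly on $\a$ and $D$. The loss is
\[
\cL(y)=\sum_{i\ne j}p_{ij}\log\frac{p_{ij}}{q_{ij}},\qquad q_{ij}\propto K_\a(|y_i-y_j|),\qquad K_\a(r)=(1+r^2/\a)^{-\a},
\]
with $\sum_{i\neq j}q_{ij}=1$. This is the kernel of \cite{KLS20,RP20}. (It is printed as $(1+r^{2/\a})^{-\a}$ in \cite{Ken25}, but the gradient and the Gaussian limit given there are those of $K_\a$.) As in \cite{Ken25}, the loss has no exaggeration factor.

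Adding a constant to all $D_{ij}$, $i\neq j$, does not change the affinities \cite{LV11,BSV25}. After adding a large constant, any symmetric real array is proportional to a small perturbation of the squared distances of a regular simplex, so it is realised in $\R^{n-1}$. We may therefore specify a dataset by an arbitrary symmetric array $D$.

\subsection{A sum over pairs}
Let $\varphi(x)=x-1-\log x\ge0$. For $m>0$ and $w\ge0$, define
\[
\psi(u;m,w)=mu^{-\a}+\a w\log u-w+w\log(w/m),
\]
with $0\log0=0$. For $w>0$ this equals $w\varphi(mu^{-\a}/w)$. It then vanishes only at $u=(m/w)^{1/\a}$, has positive second derivative there, and tends to infinity as $u\to0$ or $u\to\infty$. Moreover,
\begin{equation}\label{eq:scale}
\psi(\Lambda^2u;m,\delta w)=\delta\,\psi(u;m,w)\qquad\text{for }\Lambda=\delta^{-1/(2\a)}.
\end{equation}
Put $a_{ij}=np_{ij}$ and, for $s\ge0$ and $z\in(\R^d)^n$,
\[
\Phi(s,z)=\sum_{i<j}\psi\bigl(s+|z_i-z_j|^2;1,a_{ij}\bigr).
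\]
If $s>0$ and $y=\sqrt{\a/s}\,z$, then $(s+|z_i-z_j|^2)^{-\a}=s^{-\a}K_\a(|y_i-y_j|)$. For fixed $y$, the function $\Phi$ has positive second derivative in $\log s$. It is minimal when $s^{-\a}K_\a(|y_i-y_j|)=nq_{ij}$, and its value there is $\frac n2\cL(y)$. So it is enough to minimise $\Phi$, as long as the minimum is attained with $s>0$.

A \emph{system} is a disjoint union of datasets, called \emph{bodies}. We think of $D_{ij}=\infty$ between different bodies, and we compute $a_{ij}=(p_{j|i}+p_{i|j})/2$ inside each body. The energy $\Phi$ of a system is the sum of the energies of its bodies, with one common variable $s$. We call the system \emph{regular} if for every $\a\in I$ there is exactly one minimiser up to isometries of the separate bodies, it has $s>0$, each body affinely spans $\R^d$, and the Hessian is positive definite modulo these isometries. A regular system with one body has a regular tree.

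From far away, bodies behave like particles. Given masses $m_b>0$ and weights $W_{bc}\ge0$, with the positive weights forming a connected graph, the \emph{particle energy} is
\[
R(Y)=\sum_{b<c}\psi\bigl(|Y_b-Y_c|^2;m_bm_c,W_{bc}\bigr).
\]
We call $R$ regular if, for every $\a$, it has a unique minimiser up to isometries which is spanning and nondegenerate. For example, if $\gamma_1(\a),\dots,\gamma_k(\a)$ are always distinct and spanning, then
\begin{equation}\label{eq:exact}
W_{bc}=m_bm_c|\gamma_b-\gamma_c|^{-2\a}\quad\Longrightarrow\quad R\text{ is regular with minimiser }\gamma .
\end{equation}
Indeed, $R$ vanishes only on isometric copies of $\gamma$. A vector in the kernel of the Hessian preserves all distances to first order, so it is an infinitesimal isometry.

\subsection{Stability}
Our energies have several scales, which we handle as follows.

\begin{lemma}[Separation of scales]\label{lem:scales}
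Suppose that functions $f^\nu$ have global minimisers, all of which converge to $\xi^*$ as $\nu\to\infty$. Suppose that on a fixed coordinate neighbourhood of $\xi^*$,
\[
f^\nu(\xi_1,\dots,\xi_r)=\sum_{l=1}^r\e_l^\nu f_l^\nu(\xi_1,\dots,\xi_l),
\]
where $\e_l^\nu>0$, $\e^\nu_{l+1}/\e^\nu_l\to0$, $f_l^\nu\to f_l$ in $C^2$, and the Hessian of $f_l$ in the block $\xi_l$ is positive definite at $\xi^*$. Then, for large $\nu$, the minimiser is unique and nondegenerate.
\end{lemma}

\begin{proof}
Divide the $(l,l')$ block of the Hessian of $f^\nu$ by $(\e^\nu_l\e^\nu_{l'})^{1/2}$. The off-diagonal blocks tend uniformly to zero, and the diagonal blocks tend to the Hessians of $f_l$ in $\xi_l$. So the Hessian is eventually positive definite on a fixed ball about $\xi^*$, and this ball eventually contains all minimisers.
\end{proof}

We always apply the lemma along an arbitrary convergent sequence of parameters $\a_\nu\in I$. Since $I$ is compact, the conclusions are then uniform in $\a$. The case $r=1$ gives a principle that we call \emph{stability}: a regular energy stays regular, and its minimiser moves little, if we change its coefficients slightly or add a nonnegative term that is $C^2$-small near the minimiser. Here the minimisers stay in a compact set by the growth of $\psi$, and each limit point minimises the original energy. In particular, regularity and the strict inequalities we prove persist under small perturbations of the data. \emph{It therefore suffices to construct one dataset for each theorem.}

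Finally, a continuous path of shapes that is close to a continuous path of spanning configurations can be aligned with it continuously, by least squares. We do this without further comment.

\section{Building Regular Trees}\label{sec:build}

\subsection{Cells}
Our basic body consists of $d+1$ groups of $S\ge2$ points each. We assume that its matrix $(a_{ij})$, with zero diagonal, has the form $a^0+E$. Here $a^0_{ij}=\kappa$ for distinct points of one group, $a^0_{ij}=\kappa r$ for points of different groups, and every row of $E$ sums to zero over every group. All of $\kappa$, $r$ and $E$ may depend on $\a$. Let $\omega_0,\dots,\omega_d$ be the vertices of a regular simplex inscribed in the unit sphere.

\begin{lemma}[Cells]\label{lem:cell}
For each $r_0>0$ there is $\e_0>0$, depending only on $r_0,\a_0,d$, with the following property. If $r_0\le r\le1-r_0$ and $\|E\|_{\rm op}\log S\le\e_0$ on $I$, then the body is regular, and its minimiser places all of group $g$ at $\ell(\a)\omega_g$ for some $\ell(\a)>0$.
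\end{lemma}

We call such a body a \emph{cell}. The case of two groups with $E=0$ is the exactly solvable example of \cite{KLS20}; see also \cite{BSV25}. The term $E$ will allow a cell to be much larger than its perplexity.

\begin{proof}
In this proof $n=(d+1)S$, and constants depend only on $r_0,\a_0,d$. The rows of $a$ sum to one, so $\kappa\ge1/n$. Rescale $s$ and all squared distances by $\kappa^{1/\a}$ and write $u_{ij}=s+|z_i-z_j|^2$. Up to an additive constant,
\[
\Phi=\Phi^0+\a\sum_{i<j}E_{ij}\log u_{ij},\qquad
\Phi^0=\kappa\sum_{\rm in}\varphi(u_{ij}^{-\a})+\kappa r\sum_{\rm out}\varphi(u_{ij}^{-\a}/r),
\]
where the last two sums run over pairs within and between groups. Let $\xi^*$ be the configuration with $s=1$ and with the groups collapsed to the vertices of a regular simplex of squared side $r^{-1/\a}-1$. Both terms of $\Phi$ vanish at $\xi^*$.

\emph{The zero of $\Phi^0$.} Suppose $\Phi^0=0$, and choose two points from each group. The $d+1$ difference vectors have the same length. They are pairwise orthogonal because all distances between groups are equal. Since they lie in $\R^d$, they vanish, and the configuration is $\xi^*$. A vector in the kernel of the Hessian at $\xi^*$ keeps every $u_{ij}$ stationary. The pairs within groups force $s$ to be stationary. One point from each group then forms an infinitesimally rigid simplex, and every other point is held by $d$ independent directions. So the zero is nondegenerate.

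Let $\Psi$ be the sum of the terms of $\Phi^0/\kappa$ that involve only the $2(d+1)$ chosen points. It also has a unique, nondegenerate zero, and it is proper modulo isometries. By compactness of the range of $(\a,r)$, it is at least a constant times $\min(1,\operatorname{dist}^2)$, where $\operatorname{dist}$ is the distance to its zero. Also $\a\log u_{ij}\le1+\Psi$ for a chosen pair within a group. Hence, for such a pair and any $0<s_0\le1/2$,
\begin{equation}\label{eq:L}
L_{ij}:=\log\bigl(1+|z_i-z_j|^2/s\bigr)\le C\log(1/s_0)\,\Psi\qquad\text{whenever }s\ge s_0 .
\end{equation}
Both sums in $\Phi^0$ have order $n^2$ terms, so averaging over the chosen points gives $n\operatorname{avg}\Psi\le C\Phi^0$. In particular, there is $c\in(0,1/2]$ such that $\Phi^0\ge2cn$ whenever $s\le1/2$. Set $s_0=cn^{-1/\a_0}$.

\emph{The range $s\ge s_0$.} We have $L_{ij}=\int_0^\infty(1-e^{-t|z_i-z_j|^2/s})e^{-t}\,dt/t$, and Gaussian kernels are positive definite. Thus $L_{ij}=\|v_i-v_j\|^2$ for some vectors $v_i$ in a Hilbert space \cite{Sch38}. Let $\bar v_i$ be the mean of these vectors over the group of $i$. Since $E$ annihilates vectors that are constant on groups,
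\[
\Bigl|\sum_{i<j}E_{ij}\log u_{ij}\Bigr|=\Bigl|\sum_{i<j}E_{ij}L_{ij}\Bigr|
=\Bigl|\sum_{i,j}E_{ij}\langle v_i-\bar v_i,v_j-\bar v_j\rangle\Bigr|\le\frac{\|E\|_{\rm op}}S\sum_{\rm in}L_{ij}.
\]
By averaging \eqref{eq:L}, this is at most $C\|E\|_{\rm op}(\log S)\Phi^0$. For small $\e_0$ we obtain $\Phi\ge\Phi^0/2$.

\emph{The range $s<s_0$.} The derivative of a pair's term in $s$ is $\a(a_{ij}-\kappa u_{ij}^{-\a})/u_{ij}$. It is positive only if $u_{ij}^\a>\kappa/a_{ij}\ge1/n$, so it never exceeds $a_{ij}n^{1/\a_0}$. Raising $s$ to $s_0$ therefore increases $\Phi$ by at most $\frac n2n^{1/\a_0}s_0=cn/2$. As $\Phi\ge cn$ at $s=s_0$, we have $\Phi\ge cn/2$ for $s<s_0$. Thus $\xi^*$ is the unique minimiser, and it is nondegenerate because $\Phi\ge\Phi^0/2$ near it.
\end{proof}

A system of identical cells is regular, since each cell prefers the same value of $s$.

\subsection{Joining bodies}
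To \emph{merge} some bodies of a system, we give finite values to the entries $D_{ij}$ between them. If these values are large, the calibration barely changes.

\begin{lemma}\label{lem:far}
Suppose all new entries lie in $[T,CT]$, with $C$ fixed. As $T\to\infty$, the old affinities converge to their previous values, and the new ones satisfy
\[
a_{ij}=(1+o(1))\cdot\tfrac12\bigl(e^{-\beta_iD_{ij}}/N_i+e^{-\beta_jD_{ij}}/N_j\bigr)
\]
uniformly on $I$. Here $\beta_i$ and $N_i$ are the values before the merger.
\end{lemma}

\begin{proof}
For $\beta$ in a compact subset of $(0,\infty)$, the new entries change the normaliser and the entropy of a row by $O(e^{-cT})$. The old entropy has derivative bounded away from zero. So $\beta_i$ changes by $O(e^{-cT})$, and $\beta_iD_{ij}$ changes by $o(1)$.
\end{proof}

Consider a regular system and some of its bodies $B_1,\dots,B_k$. Let $z_i(\a)$ be the optimal positions, with each body centred at the origin. Consider a sequence of mergers of these bodies along which, uniformly on $I$, the old affinities converge to their previous values and the new ones satisfy
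\[
a_{ij}/\delta\to w_{ij}\ge0,\qquad \delta=\delta(\a)\to0,
\]
with $\delta>0$ and $w_{ij}$ continuous in $\a$. Define
\[
m_b=|B_b|,\qquad W_{bc}=\sum_{i\in B_b,\,j\in B_c}w_{ij},\qquad v_{bc}=\sum_{i\in B_b,\,j\in B_c}w_{ij}z_i .
\]
The weights $W_{bc}$ decide where the bodies go, and the vectors $v_{bc}$ decide which way they face.

\begin{lemma}[Assembly]\label{lem:assembly}
Suppose that all $W_{bc}$ are positive, that the particle energy $R$ is regular with minimiser $Y(\a)$, and that the matrices
\[
M_b=\sum_{c\ne b}\frac{(Y_c-Y_b)\,v_{bc}^{\top}}{|Y_c-Y_b|^2}
\]
are invertible on $I$. Let $O_b$ be the orthogonal factor in the polar decomposition of $M_b$, and let $\Lambda=\delta^{-1/(2\a)}$. Then the merged system is eventually regular. At its minimiser, $B_b$ has centroid $\Lambda(Y_b+o(1))$, and the point $i\in B_b$ lies at $O_bz_i+o(1)$ relative to this centroid. The value of $s$ and the shapes of all other bodies change by $o(1)$. All errors are uniform on $I$.
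\end{lemma}

\begin{proof}
Let $\a$ converge along the sequence. Let $\xi$ consist of $s$ and the shapes of all the old bodies. Write the position of $i\in B_b$ as $\Lambda Y'_b+O'_bz'_i$, where $z'$ is a centred representative of the shape and $O'_b\in O(d)$. By \eqref{eq:scale}, the energy is $\Phi_{\rm old}(\xi)+\delta G(1/\Lambda)$, where $\Phi_{\rm old}$ is the sum over the old pairs with their perturbed affinities, and
\[
G(\eta)=\sum_{b<c}\ \sum_{i\in B_b,\,j\in B_c}\psi\bigl(\eta^2s+|Y'_b-Y'_c+\eta(O'_bz'_i-O'_cz'_j)|^2;\,1,\,a_{ij}/\delta\bigr).
\]
We split it as
\begin{equation}\label{eq:three}
\Phi_{\rm old}(\xi)+\delta\,G(0)+\frac\delta\Lambda\,f_3,\qquad f_3=\Lambda\bigl(G(1/\Lambda)-G(0)\bigr).
\end{equation}
The function $G(0)$ depends only on $Y'$. Locally in $C^2$, on configurations with distinct $Y'_b$, it converges to $R(Y')$ plus a constant, and $f_3$ converges to
\begin{multline*}
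\sum_{b<c}\sum_{i,j}2\a\,\frac{w_{ij}-|Y'_b-Y'_c|^{-2\a}}{|Y'_b-Y'_c|^2}\,\langle Y'_b-Y'_c,\,O'_bz'_i-O'_cz'_j\rangle\\
=-2\a\sum_b\tr\bigl(O_b'^{\top}M'_b\bigr).
\end{multline*}
Here $M'_b$ is $M_b$ formed with $z'$ and $Y'$. The repulsive terms cancel because each body is centred. If $M=OP$ with $P$ positive definite, then $\tr(O'^\top M)$ is maximised over $O(d)$ only at $O'=O$. This maximum is nondegenerate, since $\tr(e^{-X}P)=\tr P-\frac12\tr(X^\top XP)+O(\|X\|^3)$ for antisymmetric $X$.

The merged energy is proper modulo isometries, so it has global minimisers. We show that they converge. First, $G\ge0$, and $G$ is bounded at the proposed limit. Hence a minimiser has $\Phi_{\rm old}(\xi)\le\min\Phi_{\rm old}+o(1)$, and $\xi$ converges to the old minimiser. Second, $Y'$ minimises $G(1/\Lambda)$ with the other variables fixed, so $G(1/\Lambda)$ stays bounded. As $W_{bc}>0$, all $|Y'_b-Y'_c|$ stay bounded above and below. Every limit of $Y'$ modulo isometries then minimises $R$, so after an isometry $Y'\to Y$. Third, $O'$ minimises $f_3$ with the other variables fixed, so $O'_b\to O_b$.

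Isometries act freely on spanning configurations. Taking $z'$ and $Y'$ in local slices therefore makes $(\xi,Y',O')$ a coordinate system modulo isometries. Lemma \ref{lem:scales}, applied to \eqref{eq:three}, completes the proof.
\end{proof}

\section{Proof of Universality}\label{sec:all}

We now prove Theorem \ref{thm:all}. The idea is that the total affinity between two cells is, up to a common factor, a polynomial in $e^{-\beta}$ whose coefficients count pairs of points. We are free to choose these coefficients.

We may assume that $\gamma_1(\a),\dots,\gamma_k(\a)$ are always distinct and spanning. For $d\ge2$, approximate the paths by smooth ones and translate them slightly and generically, so that no two meet. For $d=1$, add small increasing constants. Then replace each path by $d+1$ translates forming a tiny simplex. At the end, we unite the corresponding classes.

\subsection{Large cells}
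Let $S=2^m$ and $n=k(d+1)S$, with $m$ large. Write $|x|$ for the Hamming weight of $x\in\Z_2^m$. There is a permutation $\sigma$ of $\Z_2^m$ fixing $0$ such that, for every nontrivial character $\chi$ and every $j$,
\begin{equation}\label{eq:char}
\Bigl|\sum_{|\sigma(x)|=j}\chi(x)\Bigr|\le3\sqrt{m\tbinom mj}.
\end{equation}
To see this, choose $\sigma$ at random. For $j\ge1$ the sum has mean at most $1$ in absolute value. Hoeffding's inequality for sampling without replacement \cite{Hoe63} bounds the probability of a deviation $t$ by $2\exp(-t^2/(2\binom mj))$. Take $t=2(m\binom mj)^{1/2}$ and note that $2m2^me^{-2m}<1$.

On $\{0,\dots,d\}\times\Z_2^m$, with the groups given by the first coordinate, set
\[
D_{(g,x),(g',x')}=\mathbf 1_{g\ne g'}+|\sigma(x+x')|.
\]
The rows are permutations of each other, so they share one $\beta$. With $\tau=e^{-\beta}$, the normaliser is $N=(1+d\tau)(1+\tau)^m-1$. The entropy of a row is
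\[
\log N-\frac{\tau N'(\tau)}{N}\log\tau=m\,H_2\Bigl(\frac\tau{1+\tau}\Bigr)+O(1),
\]
locally uniformly for $\tau\in(0,1)$, where $H_2(x)=-x\log x-(1-x)\log(1-x)$. Therefore the value $\tau_m(\a)$ giving perplexity $n^{h(\a)}$ exists for large $m$. It converges uniformly to the solution $\tau_\infty(\a)\in(0,1)$ of $H_2(\tau/(1+\tau))=h(\a)\log2$. The function $\tau_\infty$ is continuous and strictly increasing.

We check the hypotheses of Lemma \ref{lem:cell}. Averaging $a$ over pairs of groups gives $a^0$, with
\[
r=\frac{S-1}S\cdot\frac{\tau_m(1+\tau_m)^m}{(1+\tau_m)^m-1}\longrightarrow\tau_\infty .
\]
We have $a=(A\otimes B-\mathrm{Id})/N$, where $A_{gg'}=\tau_m^{\mathbf 1_{g\ne g'}}$ and $B_{xx'}=\tau_m^{|\sigma(x+x')|}$. The characters diagonalise $B$. By \eqref{eq:char} and Cauchy--Schwarz, the eigenvalue at a nontrivial character is at most $3(m+1)(1+\tau_m^2)^{m/2}$ in absolute value. On vectors that sum to zero over each group, $a^0$ acts as $-\kappa$, and $\kappa\le1/(S-1)$. Hence
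\[
\|E\|_{\rm op}\le\frac{3(d+1)(m+1)(1+\tau_m^2)^{m/2}+1}{N}+\frac1{S-1},
\]
which is exponentially small in $m$. So this body is a cell for all large $m$.

\subsection{Choosing the links}
Let $e_{bc}=(\gamma_c-\gamma_b)/|\gamma_c-\gamma_b|$ and
\[
\pi^{bc}_g=\frac{1+\frac12\langle\omega_g,e_{bc}\rangle}{d+1},\qquad
F^{bc}_{gg'}=|\gamma_b-\gamma_c|^{-2\a}\,\pi^{bc}_g\pi^{cb}_{g'} .
\]
These are positive continuous functions of $\a$. Since $\sum_g\omega_g=0$ and $\sum_g\omega_g\omega_g^\top=\frac{d+1}d\mathrm{Id}$,
\begin{equation}\label{eq:bary}
\sum_g\pi^{bc}_g=1,\qquad\sum_g\pi^{bc}_g\omega_g=\frac{e_{bc}}{2d}.
\end{equation}
Because $\tau_\infty$ is injective, each $F=F^{bc}_{gg'}$ can be written as $f(\tau_\infty/(1+\tau_\infty))$ with $f$ positive and continuous on $[0,1]$. Let
\[
Q^{bc}_{gg'}(\tau)=\sum_{j=0}^J\Bigl\lceil Lf(j/J)\tbinom Jj\Bigr\rceil\tau^j .
\]
Apart from the rounding, $Q^{bc}_{gg'}(\tau)/(L(1+\tau)^J)$ is the Bernstein polynomial of $f$ evaluated at $\tau/(1+\tau)$. Given $\e'>0$, we can thus choose $J$, then $L$, and then any sufficiently large $m$, so that
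\begin{equation}\label{eq:bern}
\Bigl|\frac{Q^{bc}_{gg'}(\tau_m)}{L(1+\tau_m)^J}-F^{bc}_{gg'}\Bigr|<\e'\ \text{ on }I,\qquad Q^{bc}_{gg'}(1)\le S^2,
\end{equation}
for all $b<c$ and all $g,g'$.

\subsection{Proof of Theorem \ref{thm:all}}
Take $k$ copies $B_1,\dots,B_k$ of the cell, each of size $n_0=(d+1)S$. Fix $b<c$ and consider the $S^2$ pairs between group $g$ of $B_b$ and group $g'$ of $B_c$. For each $j$, give the value $D=T+j$ to as many of these pairs as the coefficient of $\tau^j$ in $Q^{bc}_{gg'}$. Give all remaining pairs the value $2T$. Let $T\to\infty$ and put
\[
\delta=\frac{\tau_m^T\,L(1+\tau_m)^J}{Nn_0^2}.
\]
By Lemma \ref{lem:far}, the limits $w_{ij}$ exist. By \eqref{eq:bern}, their sum over the pairs just considered is $n_0^2(F^{bc}_{gg'}+O(\e'))$. Then \eqref{eq:bary} gives
\[
\frac{W_{bc}}{n_0^2}=|\gamma_b-\gamma_c|^{-2\a}+O(\e'),\qquad
\frac{v_{bc}}{n_0^2\ell}=\frac{|\gamma_b-\gamma_c|^{-2\a}}{2d}\,e_{bc}+O(\e'),
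\]
with constants independent of $m$. By \eqref{eq:exact} and stability, applied to $R/n_0^2$, the particle energy is regular for small $\e'$, and its minimiser $Y$ tends to $\gamma$ as $\e'\to0$. Consequently $M_b/(n_0^2\ell)$ tends to
\[
\frac1{2d}\sum_{c\ne b}|\gamma_b-\gamma_c|^{-2\a-1}e_{bc}e_{bc}^\top ,
\]
which is positive definite because $\gamma$ spans. Fix $\e'$ so small that every $M_b$ is invertible and $|Y_b-\gamma_b|<\e/2$. For large $T$, Lemma \ref{lem:assembly} shows that the merged dataset is regular and that every point of $B_b$ lies at $\Lambda(Y_b+o(1))$. This is \eqref{eq:follow} with $\lambda=\sqrt{s/\a}/\Lambda$. \qed

\section{Proofs at Fixed Perplexity}\label{sec:fixed}

From now on $d=2$ and $\cP\equiv\rho$, so the affinities do not depend on $\a$. Take three groups of $S=\lceil\rho\rceil$ points, with $D=0$ within groups and $D=1$ between them. Since $S-1<\rho<3S-1$, the perplexity $\rho$ is attained at some $\beta\in(0,\infty)$. This body is a cell, with $E=0$ and $r=e^{-\beta}$. Both constructions start from a system of identical copies of it.

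A \emph{signal} of a body is a function $\sum_i\xi_iz_i(\a)$, where the $\xi_i$ are real constants with sum zero.

\begin{lemma}\label{lem:free}
Given bodies $B_1,\dots,B_k$ of a regular system, prescribe constants $W_{bc}=W_{cb}>0$ and a signal of $B_b$ for each ordered pair $(b,c)$. There is a sequence of mergers, with $\delta$ independent of $\a$, that has these weights $W_{bc}$ and whose vectors $v_{bc}$ are the prescribed signals times one positive constant.
\end{lemma}

\begin{proof}
Let $\xi^{bc}_i$ be the coefficients of the signals. For $i\in B_b$ and $j\in B_c$, put
\[
w_{ij}=\frac{W_{bc}}{m_bm_c}+t\Bigl(\frac{\xi_i^{bc}}{m_c}+\frac{\xi_j^{cb}}{m_b}\Bigr),
\]
with $t>0$ so small that all $w_{ij}>0$. These have the required sums, and $v_{bc}=t\sum_i\xi_i^{bc}z_i$. Define $D_{ij}$ by $\frac12(e^{-\beta_iD_{ij}}/N_i+e^{-\beta_jD_{ij}}/N_j)=\delta w_{ij}$. All these entries have order $\log(1/\delta)$, so Lemma \ref{lem:far} applies.
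\end{proof}

A \emph{triangle merger} joins three bodies with $W_{bc}=m_bm_c$. By \eqref{eq:exact}, its particle energy is regular, with minimiser $Y_0=0$, $Y_1=1$, $Y_2=e^{i\pi/3}$.

\subsection{Clocks}
We first prove Theorem \ref{thm:branch} for particles. Although the weights are constant, the preferred length of a pair varies exponentially in $1/\a$. This lets us build particles that move along known paths and use them to steer others.

Let $A_0,A_1\in\CC$ form a unit equilateral triangle with $0$, and let $A_2=A_0+A_1$ be the mirror image of $0$ in the line $A_0A_1$. Consider the short arc from $A_0$ to $0$ on the unit circle about $A_1$, and let $\zeta_0(r)$ be its point at distance $r\in[0,1]$ from $A_0$. Define $\zeta_1(r)$ by exchanging $A_0$ and $A_1$. A \emph{clock} is a path $\a\mapsto\zeta_0(q^{1/\a})$ or $\a\mapsto\zeta_1(q^{1/\a})$ with $0<q<1$. Distinct clocks never meet each other, the origin, or the line $A_0A_1$. Write $\iota(x)=x/|x|^2$.

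\begin{lemma}\label{lem:dense}
The functions $\iota\circ\zeta$, where $\zeta$ ranges over all clocks, have dense real span in $C(I,\CC)$.
\end{lemma}

\begin{proof}
The inversion $\iota$ fixes $A_0$ and maps the unit circle about $A_1$ to a line perpendicular to $A_1$. Thus $\iota(\zeta_0(r))=A_0+g(r)\,iA_1$, where $g$ is real and analytic near $0$, with $g(0)=0$ and $g'(0)\ne0$. Letting $q\to0$ shows that the closed span contains the constant $A_0$, and hence every $g(q^{1/\a})\,iA_1$.

Write $g(r)=\sum_{j\ge1}g_jr^j$, with $|g_j|\le B^j$ and $B\geq 1$. Let $\tilde g$ be the Dirichlet inverse of $(g_j)$, given by $\tilde g_1=1/g_1$ and $\tilde g_j=-g_1^{-1}\sum_{l\mid j,\,l<j}\tilde g_lg_{j/l}$. A proper divisor of $j$ is at most $j/2$, so induction gives $|\tilde g_j|\le C^j$ for some $C$. For small $r$, we therefore have
\[
r=\sum_{j\ge1}\tilde g_j\,g(r^j),
\]
with absolute and uniform convergence. Taking $r=q^{1/\a}$, we find that the closed span contains $q^{1/\a}\,iA_1$ for all small $q$. The functions $q^{1/\a}$ with $q$ small span an algebra that separates points of $I$ and vanishes nowhere. By the Stone--Weierstrass theorem, the closed span contains $C(I,\R)\,iA_1$. By symmetry, it contains $C(I,\R)\,iA_0$.
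\end{proof}

\begin{lemma}[Light particles]\label{lem:light}
Let $R$ be regular with minimiser $Y$. For $j=1,\dots,J$, choose weights $w_{jb}\ge0$, not all zero. Suppose that for each $\a$ the potentials
\[
U_j(x)=\sum_b\psi(|x-Y_b|^2;m_b,w_{jb})
\]
have unique, nondegenerate minimisers $x_j$, and that these are pairwise distinct. Add $J$ particles of mass $\nu$, with weights $\nu w_{jb}$ to the old particles and weight zero to each other. For small $\nu$ the new particle energy is regular, and its minimiser tends to $(Y,x_1,\dots,x_J)$ as $\nu\to0$.
\end{lemma}

\begin{proof}
The new energy is $R(Y')+\nu\bigl[\sum_jU_j(x'_j;Y')+\nu\sum_{j<l}|x'_j-x'_l|^{-2\a}\bigr]$. The bracket is nonnegative, and it is bounded at the proposed limit. So minimisers satisfy $Y'\to Y$ after an isometry. With $Y'$ fixed they minimise the bracket, and stability gives $x'_j\to x_j$. Now apply Lemma \ref{lem:scales}.
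\end{proof}

\subsection{Proof of Theorem \ref{thm:branch}}
As before, we may assume that the paths never meet. We may also assume that $\e$ is less than their minimum separation. Let $H(\a)$ be the Hessian at $x=0$ of $\psi(|x-A_0|^2;1,1)+\psi(|x-A_1|^2;1,1)$, which is positive definite. By Lemma \ref{lem:dense}, there are distinct clocks $\zeta^1,\dots,\zeta^J$ and real constants $\theta_{bj}$ with
\begin{equation}\label{eq:steer}
\Bigl|2\a H^{-1}\sum_j\theta_{bj}\,\iota(\zeta^j)-\gamma_b\Bigr|<\e/4\qquad\text{on }I.
\end{equation}
All masses below are chosen to be powers of $1/3$.

\emph{Anchors and clocks.} Start with three \emph{anchors} of masses $1,1,\mu$ and weights $W_{bc}=m_bm_c$. They sit at $A_0,A_1,A_2$. A light particle with weights $(q^{-2},1,0)$, where $0<q\le1$, has the potential
\[
\psi(|x-A_0|^2;1,q^{-2})+\psi(|x-A_1|^2;1,1)+\mu|x-A_2|^{-2\a}.
\]
The first two terms are symmetric in the line $A_0A_1$, and the third is smaller on the side containing $0$. So all minimisers lie in that closed half-plane. There the sum of the first two terms has a single zero, which is nondegenerate, at $\zeta_0(q^{1/\a})$. By stability, for small $\mu$ the potential has a unique, nondegenerate minimiser close to this point. The weights $(1,q^{-2},0)$ give $\zeta_1$ in the same way. Using Lemma \ref{lem:light}, we add one particle for each of the $J$ clocks, at positions $\tilde\zeta^j$ close to $\zeta^j$.

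Now consider a light particle with weight $1$ to each of the first two anchors and weight $0$ to everything else. By the case $q=1$ and stability, its potential has a unique, nondegenerate minimiser $x^*$ close to $0$, with Hessian $\tilde H$ close to $H$. We take $\mu$, and then the mass of the clocks, so small that
\[
\tilde\gamma_b=2\a\tilde H^{-1}\sum_j\theta_{bj}\,\iota(\tilde\zeta^j-x^*)
\]
is within $\e/3$ of $\gamma_b$. This is possible by \eqref{eq:steer}.

\emph{Tracers.} Let $\Theta=\max|\theta_{bj}|$. For each $b$, modify the light particle just considered by giving it the weight $\eta(\theta_{bj}+\Theta)\ge0$ to clock $j$. This adds $-2\a\eta\sum_j(\theta_{bj}+\Theta)\iota(\tilde\zeta^j-x)$ to the gradient of its potential. For small $\eta$, stability and the implicit function theorem give a unique, nondegenerate minimiser
\[
x_b=x^*+\eta\,x^{**}+\eta\,\tilde\gamma_b+O(\eta^2),
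\]
where $x^{**}(\a)$ does not depend on $b$. Translate each layer by $-x^*-\eta x^{**}$ and magnify it by $1/\eta$. For small $\eta$, the point $x_b$ is then within $\e/2$ of $\gamma_b$, while the anchors and clocks are farther than $2/\e$ from the origin. In particular, the $x_b$ are distinct. Fix such an $\eta$, and add these $k$ \emph{tracers} by Lemma \ref{lem:light}. Then replace all zero weights by small positive ones. Both operations preserve regularity and move the particles as little as we wish.

\emph{From particles to data.} Multiplying all masses by $c$ and all weights by $c^2$ multiplies $R$ by $c^2$. So we may assume that every mass is $3S$ times a nonnegative power of $3$. Build a body of each required size from cells by repeated triangle mergers, and then merge all these bodies with the weights just constructed.

To apply Lemmas \ref{lem:free} and \ref{lem:assembly}, we must choose signals that make each $M_b$ invertible. Each merger changes the earlier shapes as little as we wish. Thus every body contains three points that are never collinear, namely one from each group of one of its cells. Also, in each merger every particle $Y_b$ belongs to a triple $Y_b,Y_c,Y_{c'}$ that is never collinear; in the last merger, take $c$ and $c'$ to be two suitable anchors. Let $v_{bc}$ and $v_{bc'}$ be two sides of the triangle in $B_b$, and let the other signals of $B_b$ vanish. Then $M_b$ is a product of two invertible $2\times2$ matrices.

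The final dataset is regular, and its bodies lie at $\Lambda(Y_b+o(1))$. The bodies of the tracers are the required classes. \qed

\subsection{Proof of Theorem \ref{thm:wind}: the lower bound}
We store an angle in the orientation of a cell and double it with every four new cells. Start with $4m+5$ cells. One body, the \emph{machine}, will absorb the others two at a time.

Let $\e>0$ be a small absolute constant, fixed below, and let $\omega=e^{2\pi i/3}$. A cell has \emph{dial} $u$, where $u:I\to\CC$ is continuous and $|u|=1$, if its points in group $g$ are at distance less than $\e\ell$ from its centroid plus $\ell u\omega^g$. Each merger changes the earlier shapes as little as we wish, so we can ensure that all dials, once assigned, remain valid. Unmerged cells have dial $1$. For each $c\in\CC$, a cell with dial $u$ supplies a signal $c\ell u(1+O(\e))$, because $c$ is a real combination of $1,\omega,\omega^2$ with sum zero. All implied constants below are absolute.

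\emph{One step.} Let $f:I\to\CC\setminus\{0\}$ be continuous. Suppose that the machine has signals $v_{0c}=\ell fY_c(1+O(\vartheta))$ for $c=1,2$, with $\vartheta$ small. Perform a triangle merger of the machine $B_0$ with two new cells $B_1,B_2$. Use these signals, together with $v_{bc}=\ell(Y_c-Y_b)(1+O(\e))$ for $b=1,2$.

Up to positive factors and relative errors $O(\e)$, the matrices $M_1$ and $M_2$ are fixed positive definite matrices. So $O_1,O_2=\mathrm{Id}+O(\e)$. Up to a positive factor and a relative error $O(\vartheta)$, the matrix $M_0$ is the positive definite matrix $Y_1Y_1^\top+Y_2Y_2^\top$ composed with multiplication by $\bar f$. So $O_0$ is the rotation by $\bar f/|f|+O(\vartheta)$. Rotate the merged body by $O_0^{-1}$, so that the old dials are retained. By Lemma \ref{lem:assembly}, the new cell $B_1$ has dial
\begin{equation}\label{eq:dial}
u=f/|f|+O(\vartheta+\e),
\end{equation}
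and it is seen from every point of $B_0$ in the direction $u+O(\e)$.

\emph{The input.} Form the machine by a triangle merger of three cells, with all signals $v_{bc}=\ell(Y_c-Y_b)(1+O(\e))$. Align it so that its first cell has dial $1$. The centroids lie at $\Lambda(Y_b+O(\e))$, where $\Lambda(\a)=\delta^{-1/(2\a)}$. Hence the machine also has a signal $c\Lambda(1+O(\e))$ for each $c\in\CC$. Let $\a_1$ be the midpoint of $I$, and apply one step with
\[
f(\a)=1+i\,\frac{\Lambda(\a)}{\Lambda(\a_1)\ell(\a)} .
\]
Here $\vartheta=O(\e)$, because $|f|$ is at least the modulus of each summand. As $\delta\to0$, we have $\arg f(1)\to0$ and $\arg f(\a_0)\to\pi/2$. So, with five cells, we obtain a dial whose argument changes by $\Delta_0\ge1.2$ over $I$.

\emph{Doubling.} Let $u$ be a dial of the machine and let $t=\sqrt\e$. One step with $f=u+t$ gives a dial
\[
u'=\frac{u+t}{|u+t|}+O(\e)=u+\frac t2(1-u^2)+O(t^2).
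\]
Take a second step with
\[
f=u+\frac t2-u'=\frac t2u^2+O(t^2).
\]
The required signals have absolute error $O(\e\ell)$, so $\vartheta=O(\e/t)=O(t)$. By \eqref{eq:dial}, the new dial is $u^2+O(t)$. Fix $\e$ so small that its angle with $u^2$ is always at most $0.1$. The changes of argument of the successive dials then satisfy $\Delta_{j+1}\ge2\Delta_j-0.2$, and so $\Delta_m\ge2^m+0.2$.

After $m$ doublings, all $4m+5$ cells have been used and we have a regular dataset. Let $i,j$ lie in different groups of the first cell, and let $l$ lie in the cell carrying the last dial. The direction of $z_j-z_i$ is constant up to $O(\e)$, and that of $z_l-z_i$ is the last dial up to $O(\e)$. For small $\e$, the winding therefore exceeds $2^m$. \qed

\subsection{Proof of Theorem \ref{thm:wind}: the upper bound}
We use Khovanskii's theorem \cite{Kho91}. Consider $N$ equations in $N$ real unknowns, given by polynomials of degrees $d_1,\dots,d_N$ in the unknowns and in $K$ exponentials of linear forms. Such a system has at most $2^{K(K-1)/2}d_1\cdots d_N(1+\sum_j d_j)^K$ nondegenerate solutions.

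Normalise $z_i=0$ and $z_j>0$. Take as unknowns $\a$, $s$, the remaining $2n-3$ coordinates, and two numbers $\xi_e,\xi'_e$ for each pair $e=\{b,c\}$. Impose
\[
\exp\xi_e=s+|z_b-z_c|^2,\qquad\xi'_e=\a\xi_e,\qquad\nabla_{s,z}\Phi=0,\qquad\operatorname{Im}(e^{-i\theta}z_l)=0 .
\]
The affinities are constants, so these equations have bounded degree in the unknowns and in $\exp(\pm\xi_e)$ and $\exp(-\xi'_e)$. The system is square, with $N,K=O(n^2)$. By regularity, all equations but the last cut out the tree transversally, as a curve parametrised by $\a$. By Sard's theorem, we can choose $\theta$ so that $\theta+\pi\Z$ consists of regular values of a continuous branch of $\arg z_l(\a)$. Every crossing of such a value is then a nondegenerate solution. There are at most $2^{O(n^4)}$ of these, and the winding is at most $\pi$ times one more than their number. \qed

\section{Examples}\label{sec:examples}

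\subsection{Clusters that regroup}
Let $\Pi_1,\dots,\Pi_L$ be arbitrary partitions of $\{1,\dots,k\}$, and choose parameters $\a^{(1)}>\dots>\a^{(L)}$ in $I$. Put $\gamma_b(\a^{(l)})=(j,0)$ when $b$ lies in the $j$th block of $\Pi_l$, and extend continuously to $I$. Theorem \ref{thm:all} gives a regular tree whose layer $\a^{(l)}$ shows the clustering $\Pi_l$. After rescaling, its clusters have diameter less than $2\e$ and are more than $1-2\e$ apart. For instance, the clusters $\{1,2\},\{3,4\}$ can turn into $\{1,3\},\{2,4\}$ and back again. The tree can also grow upside down, with $k$ branches at $\a=1$ that join one at a time as the tails become heavier. The latter example keeps the paths in order, so it also occurs in the one-dimensional setting of \cite{RP20}.

\subsection{Braids}
Let the paths $\gamma_b$ form any braid, and let $\e$ be less than half their minimum separation. Choose one point from each class. Straight-line interpolation deforms their rescaled strands into the given braid without collisions. Thus every braid occurs in a regular tree under the default schedule.

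\subsection{The number of layers}
Along a line segment that avoids the origin, the argument changes by less than $\pi$. A picture obtained by linear interpolation between $L$ layers therefore has all windings less than $2\pi L$. To reproduce the winding in Theorem \ref{thm:wind}, one needs $L>2^m/(2\pi)$ layers, wherever they are placed and however accurately each is computed.

\section{Conclusion}
A tree-SNE tree can be smooth, globally optimal and stable under perturbations of the data without being a hierarchy. A theorem that guarantees nested branches, or polynomially many layers at fixed perplexity, must therefore assume more about the data than genericity. Our examples use high-dimensional data and extreme separations of scale, and they do not say how often this behaviour occurs in practice. Two questions remain.
\begin{enumerate}
\item Which motions occur when the data lie in a space of fixed dimension?
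\item At fixed perplexity, the largest winding lies between $2^{\Omega(n)}$ and $2^{O(n^4)}$. What is the correct order of the exponent?
\end{enumerate}

\begin{thebibliography}{GJM12}

\bibitem[BSV25]{BSV25} N. Bergam, S. Snoeck and N. Verma, \emph{t-SNE exaggerates clusters, provably}, arXiv:2510.07746.

\bibitem[GJM12]{GJM12} B. G\"artner, M. Jaggi and C. Maria, \emph{An exponential lower bound on the complexity of regularization paths}, J. Comput. Geom. 3 (2012).

\bibitem[HM26]{HM26} N. Haridas and R. Murray, \emph{On the abundance of critical points of the t-SNE energy}, arXiv:2609.04379.

\bibitem[Hoe63]{Hoe63} W. Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc. 58 (1963).

\bibitem[KM02]{KM02} M. Kapovich and J. Millson, \emph{Universality theorems for configuration spaces of planar linkages}, Topology 41 (2002).

\bibitem[Ken25]{Ken25} J. Kendrick, \emph{The Tree-SNE Tree exists}, arXiv:2510.15014.

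\bibitem[Kho91]{Kho91} A. Khovanskii, \emph{Fewnomials}, Transl. Math. Monogr. 88, Amer. Math. Soc., 1991.

\bibitem[KLS20]{KLS20} D. Kobak, G. Linderman, S. Steinerberger, Y. Kluger and P. Berens, \emph{Heavy-tailed kernels reveal a finer cluster structure in t-SNE visualisations}, ECML PKDD 2019, arXiv:1902.05804.

\bibitem[LV11]{LV11} J. Lee and M. Verleysen, \emph{Shift-invariant similarities circumvent distance concentration in stochastic neighbor embedding and variants}, Procedia Comput. Sci. 4 (2011).

\bibitem[LM26]{LM26} R. Li and E. Mossel, \emph{Some theoretical limitations of t-SNE}, arXiv:2604.13295.

\bibitem[LMZ24]{LMZ24} Z. Liu, R. Ma and Y. Zhong, \emph{Assessing and improving reliability of neighbor embedding methods: a map-continuity perspective}, arXiv:2410.16608.

\bibitem[MH08]{MH08} L. van der Maaten and G. Hinton, \emph{Visualizing data using t-SNE}, J. Mach. Learn. Res. 9 (2008).

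\bibitem[MY12]{MY12} J. Mairal and B. Yu, \emph{Complexity analysis of the Lasso regularization path}, ICML 2012.

\bibitem[RP20]{RP20} I. Robinson and E. Pierce-Hoffman, \emph{Tree-SNE: hierarchical clustering and visualization using t-SNE}, arXiv:2002.05687.

\bibitem[Sch38]{Sch38} I. Schoenberg, \emph{Metric spaces and positive definite functions}, Trans. Amer. Math. Soc. 44 (1938).

\bibitem[Tel16]{Tel16} M. Telgarsky, \emph{Benefits of depth in neural networks}, COLT 2016.

\end{thebibliography}

\end{document}
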